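\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mS{{\mathbb S}}
\def\cE{{\mathcal E}}
\def\cP{{\mathcal P}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\cZ{{\mathcal Z}}
\def\bt{{\bf t}}
\def\Lip{{\rm Lip}}
\def\loc{{\rm loc}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\dist{{\rm dist}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textbf{\emph{#1}}}}

\begin{document}

\title{Exact capacity of treelike sign perceptrons neural networks with arbitrarily constrained weights -- strong random duality without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

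We determine the memory capacity of a \emph{treelike committee machine} (TCM) of any fixed odd width whose weights are restricted to an \emph{arbitrary} closed set. The restriction may couple different hidden neurons. It need not be convex, symmetric, or coordinatewise. For unrestricted weights, Stojnic \cite{Sto} obtained an upper bound from Random Duality Theory (RDT) and noted that the usual argument for a matching lower bound is unavailable. We prove that a lifted and localized random dual is exact for every weight set and every Lipschitz loss, and that it locates the threshold for memorization without errors. The weight set enters only through maxima of \emph{linear} Gaussian processes. One consequence is that weight sharing does not change the capacity per free weight: convolutional and locally connected committee machines agree at every fixed odd width, for spherical, binary, and all other homogeneous filter sets. An arbitrary set offers no coordinates to add, so the cavity method cannot supply the lower bound. We instead construct a solvable Gaussian model tangent to the network and exchange its terms for true patterns.

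\vspace*{0.25in} \noindent {\bf Index Terms: Multi-layer neural networks; Capacity; Constrained weights; Strong random duality}.

\section{Introduction}

The weights of a neural network are seldom free. They may be quantized, pruned, tied across neurons, or drawn from a common codebook. Each restriction changes the number of random labels that the network can store, and each has needed its own calculation. Gaussian comparison gives upper bounds for all of them at once, but without convexity it gives no converse. This paper provides a converse for treelike networks that is as general as the upper bound.

\subsection{Model, mathematical setup, and relevant prior work}

A TCM has $d$ hidden \emph{sign} neurons. Each reads its own block of $N$ inputs, and the output is their majority vote. The weights are $w=(w_1,\dots,w_d)\in(\mS^{N-1})^d$. A data vector $x^\mu=(x^\mu_1,\dots,x^\mu_d)$ produces the preactivations
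\[
h^\mu(w)=\big(x_1^\mu\cdot w_1,\dots,x_d^\mu\cdot w_d\big)\in\mR^d .
\]
The output is $+1$ when $h^\mu(w)$ lies in $A\triangleq\{h:\ \mbox{more than half of the $h_j$ are positive}\}$.

\vspace{.1in}\noindent\textbf{Memory capacity:} For a set $S\subset(\mS^{N-1})^d$ of permitted weights, let
\begin{equation}\label{eq:cap}
C(S)\triangleq\max\{m:\ \mbox{some $w\in S$ has $h^\mu(w)\in A$ for all $\mu\le m$}\}.
\end{equation}
The model of \cite{Sto} is $S=(\mS^{N-1})^d$. The diagonal $w_1=\dots=w_d$ is a convolutional network with non-overlapping patches.

\vspace{.1in}\noindent\textbf{Structural (network architecture) assumptions:} \emph{\textbf{(i)}} The width $d$ is odd and fixed, and $N\to\infty$. \emph{\textbf{(ii)}} The set $S$ is nonempty, closed, and independent of the data. Nothing else is assumed about it. \emph{\textbf{(iii)}} The formulas simplify when $S$ is \emph{homogeneous}, meaning an orbit of a closed subgroup of $O(N)^d$. Examples are spheres, hypercubes, quantized vectors with a prescribed histogram, and their products and diagonals.

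\vspace{.1in}\noindent\textbf{Technical (data related) assumptions:} The entries of the $x^\mu$ are iid standard normals, and the labels are signs independent of them. The network is odd, so the labels can be absorbed into the data, as was done in (\ref{eq:cap}).

\vspace{.1in}\noindent\textbf{Relevant prior work:} One unrestricted neuron stores two labels per weight \cite{Cover}. For TCMs, counting gives the upper bounds of \cite{MD}, and replica predictions are in \cite{BHS,EKTVZ}.

\underline{\emph{Random duality:}} Using Gordon's inequality \cite{Gordon}, Stojnic \cite{Sto} proved that the replica symmetric value $1/\mE\,\dist(g,A)^2$, where $g$ is standard normal in $\mR^d$, bounds the capacity per weight. He lowered this bound by partial lifting in \cite{StoLift} and proposed a hierarchy of fully lifted duals in \cite{StoFull}. Our dual is built from the same nested expectations. Our proofs do not use the results of \cite{StoFull}.

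\underline{\emph{Single neurons:}} The capacity with binary weights was established in \cite{DS,Huang,Shmalo}. Exact free energies for general bounded potentials were recently obtained for binary and for spherical weights \cite{OAI}; see also \cite{CM}. A one-sided bound for every reference measure on the sphere appears in \cite{CCM}. The exact results concern one neuron and particular weight distributions.

\underline{\emph{Non-convex spin glasses:}} Multi-species and vector models with \emph{Gaussian} Hamiltonians were solved in \cite{CIM,BM,CHI}. The closest tool to ours is the concavity in the covariance that Chen, Ho and Issa proved for transitive systems \cite[Proposition 5.5]{CHI}. It does not apply to a network, whose Hamiltonian is neither Gaussian nor convex in the data. We also borrow Mourrat's maximum principle \cite{Mou}, the convexity and control formula of Auffinger and Chen \cite{AC}, the martingale formulas of \cite{Mou2,CIM2}, and Panchenko's synchronization \cite{Pan}. Running Gronwall's inequality against a known upper bound is Talagrand's scheme \cite{Tal}.

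\vspace{.1in}\noindent\textbf{Our contributions:} \emph{\textbf{(i)}} We prove strong random duality for every weight set and every Lipschitz loss (Theorem \ref{thm:dual}). \emph{\textbf{(ii)}} We determine $C(S)$ to within $o(N)$, uniformly in $S$ (Theorem \ref{thm:cap}). In particular, every constrained TCM has a sharp phase transition. \emph{\textbf{(iii)}} We show that sharing filters among neurons leaves the capacity per free weight unchanged (Theorem \ref{thm:share}). For spherical and binary filters this capacity is a dimension-free infimum, and the bound of \cite{Sto} is a limit of its trial values. \emph{\textbf{(iv)}} The main new step is the tangent Gaussian model of Lemma \ref{lem:lower}. Table \ref{tab:1} compares the scope of the results.

\begin{table}[h]
\caption{Scope of the results}\label{tab:1}
\centering
\begin{tabular}{cccc}
\hline\hline
\textbf{Reference} & \textbf{Neurons} & \textbf{Weights} & \textbf{Result}\\
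\hline\hline
\cite{Sto,StoLift} & any odd $d$ & spherical & capacity upper bounds\\
\cite{DS,Huang,Shmalo} & $1$ & binary & exact capacity\\
\cite{OAI} & $1$ & binary, spherical & exact free energy\\
this paper & any odd $d$ & any joint constraint & exact optimal loss and capacity\\
\hline\hline
\end{tabular}
\end{table}

\section{Technical analysis}

We follow the four stages of an RDT analysis: an algebraic characterization, the random dual, its handling, and the check of strong duality. The ratio $m/N$ always stays in a fixed compact subset of $(0,\infty)$. Asymptotic statements are proved along arbitrary sequences of sets, so they are uniform in $S$. ``With high probability'' means with probability tending to one.

\subsection{Algebraic memorization characterization}

For a Lipschitz function $u$, set
\begin{equation}\label{eq:M}
M_u(S,m)\triangleq\mE\sup_{w\in S}\sum_{\mu\le m}u(h^\mu(w)),\qquad u_A\triangleq-\dist(\cdot,A).
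\end{equation}
The first lemma shows that this expectation determines the capacity. Its last step adapts a method used for the binary perceptron in \cite{TalBook,Xu,NS}.

\begin{lemma}(Approximate and exact memorization)\label{lem:hard}
Fix $\epsilon,\theta>0$. If $M_{u_A}(S,m)\le-\epsilon N$, then $C(S)<m$ with high probability. If $M_{u_A}(S,m+\lceil\theta N\rceil)=o(N)$, then $C(S)\ge m$ with high probability.
\end{lemma}

\begin{proof}
The supremum in (\ref{eq:M}) is $\sqrt m$-Lipschitz in the data and vanishes if $C(S)\ge m$. Gaussian concentration gives the first claim. For the second, put $m'=m+\lceil\theta N\rceil$.

\step{(i) Few errors:} Let $e_\kappa(w)$ count the $\mu\le m'$ with $h^\mu(w)+\kappa{\bf 1}\notin A$. For fixed $\kappa>0$, the hypothesis gives $\mE\min e_\kappa=o(N)$. Split $S$ into $e^{O(N)}$ cells of diameter at most $1$ in each block, and put
\[
Z=\sum_{\rm cells}\ \max_{w\in{\rm cell}}e^{-Ke_\kappa(w)}.
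\]
We change $\kappa$ to $0$ one pattern at a time. Let $Z'$ be the sum with the current pattern omitted, so that $e^{-K}Z'\le Z\le Z'$. If $w'$ belongs to a cell, the shift $x^\mu\mapsto x^\mu+2\kappa w'$ raises all preactivations in that cell by at least $\kappa$. It moves the law of $x^\mu$ by at most $\kappa\sqrt d$ in total variation. Each change therefore lowers $Z$ by at most $\kappa\sqrt d\,Z'$ in conditional mean, and lowers $\mE\log Z$ by at most $\kappa\sqrt d\,e^K$. Hence
\[
K\,\mE\min e_0\le K\,\mE\min e_\kappa+O(N)+m'\kappa\sqrt d\,e^K .
\]
Taking $K$ large and then $\kappa$ small gives $\mE\min e_0=o(N)$. Choose $\epsilon_N\to0$ such that $\min e_0\le\epsilon_NN$ with high probability.

\step{(ii) Many separated weights with few errors:} Let $\Omega$ be the set of $w\in S$ with at most $\epsilon_NN$ errors on the first $m$ patterns. Call a family \emph{spread} if, for some set $J$ of $(d+1)/2$ blocks, any two members are more than $r$ apart in every block of $J$. We claim that, for small constants $r,c>0$, the set $\Omega$ contains a spread family of size at least $e^{cN}$ with high probability.

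Suppose it does not. Take a subset of $\Omega$ in which at most $(d-1)/2$ blocks are confined to balls of radius $r$, and choose $J$ among the other blocks. A maximal spread family covers this subset by at most $de^{cN}$ sets, each confining one more block. By iteration, $\Omega$ is covered by at most $(de^{cN})^d$ sets, each confining a majority of the blocks.

Each of the remaining $\lceil\theta N\rceil$ patterns has preactivation below $-1$ at all the centers of such a set with a fixed probability $p_0>0$. For small $c$, a union bound shows that with high probability every set has at least $p_0\theta N/2$ such patterns. The data matrices have norm $O(\sqrt N)$ with high probability, so a given weight in the set classifies only $O(r^2N)$ of them correctly. For small $r$, every $w\in\Omega$ thus makes at least $p_0\theta N/4$ errors. By (i), this has probability $o(1)$. The claim follows.

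\step{(iii) No errors:} Give $w$ the mass $0$ if it errs on one of the first $i$ patterns. Otherwise give it the mass $e^{-Ke}$, where $e$ counts its errors on patterns $i+1,\dots,m$. Let $Z_i$ be the largest total mass of a spread family. By (ii), $Z_0\ge e^{cN/2}$ with high probability. It suffices to show that $Z_m>0$.

Let $Z'$ be $Z_i$ with pattern $i$ omitted, so that $Z_i\le Z_{i-1}\le Z_i+e^{-K}Z'$. We may assume $Z'>0$. The normalized masses of an optimal family for $Z'$ form a probability measure $G$ with atoms at most $a=1/Z'$. Let $Y$ be the $G$-measure of the weights with $x_j^i\cdot w_j>0$ for all $j\in J$. Then $Z_i\ge YZ'$, and
\begin{equation}\label{eq:loss}
0\le\log(1+Z_{i-1})-\log(1+Z_i)\le\log\big(1+e^{-K}/(a+Y)\big).
\end{equation}
Fix $j\in J$ and draw $n\ge2$ points from $G$. They are distinct except with probability $n^2a$. For distinct points, Sudakov's inequality and Gaussian concentration bound by $n^{-c_1}$ the probability that all their $j$th preactivations are nonpositive. Here $c_1=c_1(r)>0$. Since $(1-1/n)^n\ge1/4$,
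\[
\mP\big(G\{x^i_j\cdot w_j>0\}\le1/n\big)\le4(n^2a+n^{-c_1}).
\]
Conditioning $G$ on one block after another gives $\mP(Y\le n^{-d})\le4d(n^{d+1}a+n^{-c_1})$. For small $y\ge a$, take $n=\lfloor y^{-1/(d+2)}\rfloor$. This gives $\mP(a+Y\le y)=O(y^{c_2})$ for some $c_2\in(0,1)$, uniformly in $a$. The mean of (\ref{eq:loss}) is therefore $O(e^{-c_2K/2})$. Markov's inequality gives $\mP(Z_m=0)\le O(e^{-c_2K/2})+o(1)$, and $K$ is arbitrary.
\end{proof}

\subsection{Determining the random dual}

It is convenient to have $p$ blocks of weights and to let a pattern apply several rows to each block. A \emph{pattern of type $f$} is the random function $f(G_1w_1,\dots,G_pw_p)$. Here $f$ is Lipschitz, and the $G_j$ are independent standard Gaussian matrices with fixed numbers of rows. The sum in (\ref{eq:M}) has $p=d$ and one row per block. Theorem \ref{thm:dual} is proved in the general setting.

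Write $\mE^cY=c^{-1}\log\mE e^{cY}$ and $\mE^0=\mE$. A \emph{profile} $\eta=(\eta_1,\dots,\eta_p)$ consists of nondecreasing step functions $\eta_j:[0,T_j]\to[0,\infty)$. Let $c_0<\dots<c_n$ be their values. Let $Y_0,\dots,Y_n$ be independent centered Gaussian vectors with independent coordinates, where those in block $j$ of $Y_l$ have variance $|\{\eta_j=c_l\}|$. For a Lipschitz function $\phi$ of $p$ blocks, the \emph{lifted expectation} is
\[
\Pi_\phi(\eta)\triangleq\mE^{c_0}_{Y_0}\,\mE^{c_1}_{Y_1}\cdots\mE^{c_n}_{Y_n}\ \phi(Y_0+\dots+Y_n).
\]
A \emph{dual parameter} is a pair $\nu=(\gamma,\chi)$, where $\gamma$ is a profile with all $T_j=1$ and $\chi\in(0,\infty)^p$. We view $\nu_j$ as the measure on $[0,1]$ with density $\gamma_j$ and an atom $\chi_j$ at $1$. Put
\[
\sigma_{\gamma_j}(c)=\int_0^1\max(c,\gamma_j(r))\,dr,\qquad
\psi_S(z)=\sup_{w\in S}\sum_jz_j\cdot w_j,\qquad
u_\chi(h)=\sup_y\Big\{u(h+y)-\sum_j\frac{|y_j|^2}{2\chi_j}\Big\}.
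\]
The weight set and the loss enter the dual separately:
\begin{align}
\cE_S(\nu)&\triangleq\sup_\eta\Big\{\Pi_{\psi_S}(\eta)-\frac12\sum_j\int_0^{T_j}\big(\chi_j+\sigma_{\gamma_j}(\eta_j(s))\big)\,ds\Big\},\qquad \cP_u(\nu)\triangleq\Pi_{u_\chi}(\gamma),\label{eq:E}\\
D_u(S,m)&\triangleq\inf_\nu\{\cE_S(\nu)+m\,\cP_u(\nu)\}.\nonumber
\end{align}
The supremum in (\ref{eq:E}) includes the lengths $T_j$. Different parts of an irregular set may call for different $\nu$. For any set function $X$ we therefore define its \emph{localization}
\[
X^\loc(S)\triangleq\sup_\pi\ \inf\{X(S'):\ S'\subset S\mbox{ Borel},\ \pi(S')\ge1/N\},
\]
where $\pi$ ranges over the probability measures on $S$.

\begin{theorem}(Strong random duality)\label{thm:dual}
For every Lipschitz $u$, uniformly in $S$, one has $M_u(S,m)\le D_u(S,m)+o(N)$ and
\[
\boxed{\ M_u(S,m)=D_u^\loc(S,m)+o(N).\ }
\]
If $S$ is homogeneous, then $M_u(S,m)=D_u(S,m)+o(N)$.
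\end{theorem}

\begin{theorem}(Memory capacity; any weight set)\label{thm:cap}
Let $\cK(\nu)\triangleq-\cP_{u_A}(\nu)>0$ and
\[
\boxed{\ \hat C_\epsilon(S)\triangleq\inf_\nu\frac{\cE_S(\nu)+\epsilon N}{\cK(\nu)}.\ }
\]
For every odd $d$ and every $\theta>0$,
\[
\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_S\ \mP\big(|C(S)-\hat C_\epsilon^\loc(S)|>\theta N\big)=0.
\]
For homogeneous sets the same holds with $\hat C_\epsilon$ in place of $\hat C_\epsilon^\loc$.
\end{theorem}

\begin{theorem}(Weight sharing)\label{thm:share}
Let $S_0\subset\mS^{N-1}$ be homogeneous and let $p$ divide $d$. Split the neurons into $p$ equal groups. Let $C_p$ be the capacity when each group uses one freely chosen filter from $S_0$. Then
\[
\frac{C_p}{pN}-\frac{C_1}{N}\longrightarrow0\quad\mbox{in probability}.
\]
For $S_0=\mS^{N-1}$ and for $S_0=\{\pm N^{-1/2}\}^N$, the ratio $C_p/(pN)$ converges in probability to, respectively,
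\begin{equation}\label{eq:explicit}
\inf_\nu\frac{\frac12\int_0^1dr/\nu([r,1])}{\cK(\nu,\dots,\nu)}\qquad\mbox{and}\qquad\inf_\nu\frac{\cE_{\{-1,1\}}(\nu)}{\cK(\nu,\dots,\nu)},
\end{equation}
where $\nu$ ranges over one-block dual parameters.
\end{theorem}

For $\gamma=0$ and $\chi\to\infty$, the first ratio in (\ref{eq:explicit}) tends to $1/\mE\,\dist(g,A)^2$, the bound of \cite{Sto}. The theorems are proved in Section \ref{sec:end}.

\subsection{Handling the random dual}

A \emph{clock} consists of deterministic nondecreasing Lipschitz maps $s_j$ from $[0,1]$ onto $[0,T_j]$. It comes with a filtered probability space carrying a continuous centered Gaussian martingale $Z(t)$. The blocks $Z_j(t)$ are independent with covariance $s_j(t)I$, and their increments are independent of the past. The filtration may contain extra randomness. The \emph{sorted} clock of $\eta$ runs through the levels $c_0,\dots,c_n$ in order, at constant speeds within each level. For a martingale $v$, put
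\[
\varrho_j(s)=\mE|v_j(t)|^2\qquad\mbox{at }s=s_j(t).
\]
This defines a nondecreasing function for all but countably many $s$.

Let $\cZ$ be the set of $p$-tuples of nondecreasing right-continuous maps $[0,1]\to[0,1]$. It is convex and compact in the $L^2$ norm $\|\cdot\|$, whose inner product we write $(\cdot,\cdot)$. For finite $S$, let $\phi_S(z)=\log\sum_{w\in S}\exp\sum_jz_j\cdot w_j$. For $\zeta\in\cZ$ and $\delta>0$, define $\cE_S^+(\zeta,\delta)$ by (\ref{eq:E}) with $\phi_S$ in place of $\psi_S$, with $\gamma=\zeta$ and $\chi_j=\delta$, and with $\eta\le1$.

\begin{lemma}(Properties of lifted expectations)\label{lem:lift}

\noindent(a) With the supremum taken over clocks and progressive square integrable $v$,
\begin{equation}\label{eq:control}
\Pi_\phi(\eta)=\sup\ \mE\Big[\phi\Big(\big(Z_j(1)+\textstyle\int\eta_j(s_j)v_j\,ds_j\big)_j\Big)-\frac12\sum_j\int\eta_j(s_j)|v_j|^2ds_j\Big].
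\end{equation}
For smooth $\phi$, it is attained by the sorted clock and a martingale $v$ that ends at the gradient of $\phi$ at the terminal point.

\noindent(b) Suppose also that $\nabla^2\phi\succeq-\Lambda_0I$ with $\Lambda_0\ge0$. Let $\varrho$ belong to the optimal martingale for $\eta$. For any profile $\eta'$ with the same lengths,
\[
\Pi_\phi(\eta')\ge\Pi_\phi(\eta)+\frac12\sum_j\int_0^{T_j}\varrho_j\,(\eta_j'-\eta_j)\,ds-\frac{\Lambda_0}2\Lip(\phi)^2\sum_j\|\eta'_j-\eta_j\|_1^2 .
\]

\noindent(c) With the supremum taken over all clocks and all martingales $W$ in the closed convex hull of $S$, and with $\varrho$ belonging to $W$,
\begin{equation}\label{eq:mart}
\cE_S(\nu)=\sup\ \sum_j\Big\{\mE\,Z_j(1)\cdot W_j(1)-\frac12\int_0^{T_j}\nu_j([\varrho_j(s),1])\,ds\Big\}.
\end{equation}
Moreover, $\cE_S^+(\cdot,\delta)$ is convex on $\cZ$, and $\cE_S\le\cE_S^+\le\cE_S+\log|S|$.

\noindent(d) $\Pi_f$ extends continuously to $\cZ$. If $\sigma_{\zeta_j'}\le\sigma_{\zeta_j}+\epsilon$ on $[0,1]$ for all $j$, then $\Pi_f(\zeta')\le\Pi_f(\zeta)+\epsilon\,\Lip(f)^2/2$.

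\noindent(e) For $0<x\le1$, one has $\Pi_{\phi_S}(\eta)\le x^{-1}\log|S|+\frac12\sum_j\int\max(x,\eta_j)\,ds$.
\end{lemma}

\begin{proof}
(a) If $Y\sim{\cal N}(0,aI)$, a Gaussian shift and Jensen's inequality give $\mE^c\varphi(Y)\ge\mE\varphi(Y+cav)-ca|v|^2/2$. Suppose $v$ and all $\eta_j(s_j)$ are constant on the cells of a time grid. Applied backwards, this inequality bounds the payoff by a nested expectation over the increments in time order. Minkowski's inequality gives $\mE^c_X\mE^{c'}_Y\ge\mE^{c'}_Y\mE^c_X$ for $c\le c'$, so sorting the increments only raises the bound. General $v$ follow by approximation.

For the sorted clock, let $\Psi(t,z)$ be the nested expectation of $\phi(z+Z(1)-Z(t))$. At the current level $c$,
\[
\partial_t\Psi+\frac12\sum_j\dot s_j\big(\Delta_j\Psi+c|\nabla_j\Psi|^2\big)=0 .
\]
By It\^o's formula, the feedback control $v=\nabla\Psi$ is a martingale and attains equality. A general Lipschitz $\phi$ is a uniform limit of smooth ones.

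(b) Use the same clock and $v$ for $\eta'$. The terminal point moves by $\int(\eta_j'-\eta_j)v_j\,ds_j$ in block $j$. Expand $\phi$ to second order and use $\mE\,v_j(1)\cdot v_j(t)=\mE|v_j(t)|^2$.

(c) In (\ref{eq:control}), write $\psi_S$ as a supremum over $W(1)$. The best control is then $v(t)=W(t)$, the conditional mean of $W(1)$. Hence
\begin{equation}\label{eq:affine}
\Pi_{\psi_S}(\eta)=\sup\sum_j\Big\{\mE\,Z_j(1)\cdot W_j(1)+\frac12\int\eta_j\varrho_j\,ds\Big\}.
\end{equation}
Now $\sigma_{\gamma_j}(c)\ge c\varrho+\int_\varrho^1\gamma_j$, with equality at $c=\gamma_j(\varrho)$. This choice is nondecreasing in $s$, which proves (\ref{eq:mart}). For $\phi_S$, the Gibbs variational principle adds an entropy term in $[0,\log|S|]$ to both formulas. Thus $\cE^+_S(\cdot,\delta)$ is a supremum of affine functions.

(d) Take step functions with common levels and interpolate the numbers $t_{jl}=|\{\zeta_j\le c_l\}|$ linearly. Let $r_{jl}$ be $\mE|v_j|^2$ at the end of level $l$, and put $r_{j,-1}=0$. The equation for $\Psi$ gives $\partial\Pi_f/\partial t_{jl}=-(c_{l+1}-c_l)r_{jl}/2$. Also $\sigma_{\zeta_j}(c_l)=c_n-\sum_{i=l}^{n-1}(c_{i+1}-c_i)t_{ji}$. Therefore
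\[
d\Pi_f=\frac12\sum_{j,l}(r_{jl}-r_{j,l-1})\,d\sigma_{\zeta_j}(c_l).
\]
The differences $r_{jl}-r_{j,l-1}$ are nonnegative and sum to at most $\Lip(f)^2$. This proves the inequality, and with it Lipschitz continuity in $L^1$.

(e) We have $\phi_S\le\varphi$, where $\varphi(z)=x^{-1}\phi_S(xz)$. By Minkowski's inequality, $\mE^c\varphi(z+Y_l)\le\varphi(z)+\frac12\max(x,c)\sum_j|\{\eta_j=c_l\}|$. Apply this at each level.
\end{proof}

Until Section \ref{sec:end}, $S$ is a finite set of $p$-tuples of unit vectors, in any dimension, with $\log|S|\le Bm$. Take $\delta\le1$. By (e), $0\le\cE_S^+(\zeta,\delta)\le Bm/\delta$. Comparing $\delta$ with $\delta/2$ shows that the supremum defining $\cE_S^+$ may be restricted to
\begin{equation}\label{eq:Tbound}
\textstyle\sum_jT_j\le8Bm/\delta^2 .
\end{equation}
In particular, the functions $m^{-1}\cE^+_S(\cdot,\delta)$ are uniformly Lipschitz.

\step{Auxiliary fields:} Fix $k$. Let $({\sf v}_\alpha)_{\alpha\in{\mathbb N}^{k-1}}$ be the Ruelle cascade with parameters $1/k,\dots,(k-1)/k$. Write $\alpha|l$ for the ancestor of $\alpha$ at depth $l\in\{0,\dots,k-1\}$. For a Hamiltonian $H$ on $S$ and independent standard Gaussian vectors $z_{j,\alpha|l}$, set
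\[
F_H(b)=\frac1m\,\mE\log\sum_\alpha{\sf v}_\alpha\sum_{w\in S}\exp\Big(H(w)+\sqrt m\sum_{j,l}b_{jl}\,z_{j,\alpha|l}\cdot w_j\Big).
\]
This function is convex in $b$ and even in each coordinate. Brackets denote the Gibbs average. For two replicas, $R_j=w_j\cdot w_j'$, and $\ell$ is the depth of the last common ancestor of $\alpha$ and $\alpha'$.

We use three standard properties of cascades \cite[Chapters 2 and 4]{PanBook}. They persist when further independent Gaussian fields are attached to the $\alpha|l$.
\begin{itemize}
\item $mF_H(b)=\mE\,\Pi_{\phi_H}(\eta^b)$. Here $\phi_H$ is $\phi_S$ with weights $e^{H(w)}$, and $\eta^b_j$ equals $l/k$ on an interval of length $mb_{jl}^2$.
\item Under $\mE\langle\cdot\rangle$, the depth $\ell$ is uniform on $\{0,\dots,k-1\}$.
\item The conditional mean $\bar q_{jl}$ of $R_j$ given $\ell=l$ equals $\mE|v_j|^2$ at the end of level $l$, for the optimal martingale $v$.
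\end{itemize}
We also use a union bound. Suppose $X_1,\dots,X_n$ are identically distributed $\sqrt V$-Lipschitz functions of standard Gaussians. Then
\begin{equation}\label{eq:union}
\mE\log\textstyle\sum_ie^{X_i}\le\mE X_1+\log n+\sqrt{2V\log n}.
\end{equation}
It will be applied conditionally on the cascade weights.

\begin{lemma}(Adding a pattern)\label{lem:cavity}
Let each $H(w)$ be an $O(\sqrt m)$-Lipschitz function of standard Gaussians, and let $b$ be bounded. One can attach Gaussian fields to the $\alpha|l$, depending on a random parameter $y$ but not on $H$ or $b$, so that the perturbed free energy satisfies $|F_H^y-F_H|\le m^{-1/4}$ and the following holds. Let $\zeta_j$ be the distribution function of $R_j$ on $[0,1]$ in the perturbed system, and let $q_j$ be its quantile function. With errors tending to zero in $y$-mean, uniformly in $H$ and $b$,
\begin{equation}\label{eq:cavity}
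\bar q_{jl}\approx k\int_{l/k}^{(l+1)/k}q_j,\qquad
\frac{\partial F_H^y}{\partial b_{jl}}\approx b_{jl}\,\sigma_{\zeta_j}(l/k),\qquad
m\big(F^y_{H+f}-F^y_H\big)\approx\Pi_f(\zeta).
\end{equation}
Here $H+f$ is $H$ plus an independent pattern of fixed type $f$. If $\sum_ja_jR_j$ is a nonnegative definite kernel, then $\sum_ja_jq_j$ is nonnegative and nondecreasing in every limit along typical $y$.
\end{lemma}

\begin{proof}
This is the usual combination of Panchenko's theorems, as in \cite{Pan,Mou}. Put $R_0=(\ell+1)/k$. Enumerate the nonconstant monomials in $R_0,\dots,R_p$, and let $g_i(w,\alpha)$ be independent Gaussian fields with these covariances. Add $m^{3/8}\sum_{i\ge1}2^{-i}y_ig_i$, where the $y_i$ are iid uniform on $[1,2]$. Jensen's inequality gives the bound on $F^y_H-F_H$.

The logarithm of the partition function fluctuates by $O(\sqrt m)=o(m^{3/4})$. So the Ghirlanda--Guerra identities hold asymptotically in $y$-mean for every monomial \cite[Theorem 3.2]{PanBook}. Take any limit of the overlap arrays along which they hold. By \cite[Theorems 3 and 4]{Pan}, finitely many nonnegative definite arrays that jointly obey these identities are nonnegative and are nondecreasing Lipschitz functions of their sum. Hence $(\ell,R_1,\dots,R_p)$ has the law of $(\lfloor kU\rfloor,q_1(U),\dots,q_p(U))$, with $U$ uniform on $[0,1]$. This gives the first relation and the last assertion. The second relation follows from $\partial F^y_H/\partial b_{jl}=b_{jl}(1-\mE\langle R_j{\bf 1}_{\ell\ge l}\rangle)$.

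The third quantity is $\mE\log\langle e^f\rangle$. Truncating $f$ and approximating the logarithm by polynomials shows that it is continuous in the law of the overlap array. That array is a weak limit of arrays of finite cascades \cite[Theorems 2.13 and 2.17]{PanBook}. On these the quantity equals $\Pi_f$ \cite[Theorem 2.9]{PanBook}. Uniformity follows because the sequence of systems was arbitrary.
\end{proof}

\begin{lemma}(Weak duality)\label{lem:upper}
Let $H$ be a sum of $O(m)$ independent patterns of finitely many fixed types. For fixed $k$ and $\delta$, uniformly in $\zeta\in\cZ$ and bounded $b$,
\[
F_H(b)\le\frac{\cE_S^+(\zeta,\delta)}m+\frac1m\sum_{f\in H}\Big(\Pi_f(\zeta)+\big(\delta+\tfrac1k\big)\Lip(f)^2\Big)+\frac12\sum_{j,l}b_{jl}^2\big(\sigma_{\zeta_j}(l/k)+2\delta\big)+o(1).
\]
\end{lemma}

\begin{proof}
Let $F_i$ be the free energy with the first $i$ patterns. Fix $\epsilon>0$ and put
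\[
\Theta_i(b)=F_i(b)-\frac12\sum_{j,l}b_{jl}^2\big(\sigma_{\zeta_j}(l/k)+2\delta\big)+\epsilon\sum_{j,l}b_{jl}.
\]
By definition, $\Theta_0(b)\le\cE_S^+(\zeta,\delta)/m-\delta|b|^2/2+\epsilon\sum b_{jl}$. By Jensen's inequality, $|F_i-F_{i-1}|=O(1/m)$ uniformly in $b$. So every $\Theta_i$ has a maximizer in a fixed ball. By evenness its coordinates are nonnegative.

Divide the patterns into $O(m^{1/8})$ runs of length at most $m^{7/8}$. For one run, let $b$ maximize $\Theta_i$ at the last index. For every $i$ in the run and every $y$, this $b$ maximizes the perturbed function $\Theta_i^y$ up to $O(m^{-1/8})$. Since $\Theta_i^y+\frac32|b|^2$ is convex, $\nabla\Theta_i^y(b)=o(1)$. Let $\zeta'$ be the overlap distribution of this system. By (\ref{eq:cavity}), with $y$-probability $1-o(1)$,
\[
b_{jl}\big(\sigma_{\zeta_j'}(l/k)-\sigma_{\zeta_j}(l/k)-2\delta\big)=-\epsilon+o(1)<0 .
\]
The functions $\sigma$ are nondecreasing and $1$-Lipschitz. Hence $\sigma_{\zeta_j'}\le\sigma_{\zeta_j}+2\delta+1/k$ on $[0,1]$. By (\ref{eq:cavity}) and Lemma \ref{lem:lift}(d), the next pattern raises $m\,\mE_yF_i^y(b)$ by at most $\Pi_f(\zeta)+(\delta+1/k)\Lip(f)^2+o(1)$.

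Over the run, $\max\Theta_i$ increases by no more than $F_i(b)$ does. Removing the perturbation costs $O(m^{-1/4})$ per run. Sum over the runs and let $\epsilon\downarrow0$.
\end{proof}

\subsection{Double checking the strong random duality}

The lower bound starts from Gaussian Hamiltonians. For transitive systems, concavity in the covariance is \cite[Proposition 5.5]{CHI}. We need a version with a prescribed marginal in place of symmetry.

\begin{lemma}(Concavity at a fixed marginal)\label{lem:concave}
Let $\pi$ be a probability measure with full support on a finite set $\Sigma$, and let $X\sim{\cal N}(0,K)$ in $\mR^\Sigma$. Then
\[
K\longmapsto\inf_{a\in\mR^\Sigma}\Big\{\mE\log\sum_xe^{X_x+a_x}-\sum_x\pi_xa_x\Big\}
\]
is concave on the nonnegative definite matrices.
\end{lemma}

\begin{proof}
By continuity, assume $K$ is invertible. Modulo constants, the expression in braces is coercive in $a$ and has a positive definite Hessian. So the minimum is smooth in $K$. Let $a$ be the minimizer.

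Write $X_x=z\cdot e(x)$, where $z$ is standard normal and the $e(x)$ form a basis. Any line through $K$ is realized by $(I+\epsilon Q)^{1/2}z\cdot e(x)$ with $Q$ symmetric. Let $\Cov$ and $\Var$ refer to the Gibbs measure at $z$, and let a tilde denote centering under it. Put $v_x(z)=\frac12Qz\cdot e(x)$. Move $a$ to $a+\epsilon a'$ and integrate by parts. This shows that the second derivative of the minimum at $\epsilon=0$ is at most
\begin{equation}\label{eq:second}
\min_{a'}\mE\,\Var(v+a')-\sum_i\mE\,\Var(\partial_iv).
\end{equation}

We use the matrix Brascamp--Lieb inequality \cite[Theorem 4]{CE}. Let $g(z)$ be a smooth integrable field of positive definite forms such that, for all vectors $f_i$,
\[
-\sum_{i,l}g\big(\partial_l(g^{-1}\partial_ig)f_i,f_l\big)\ge\sum_ig(f_i,f_i).
\]
The inequality states that then $\min_{a'}\int g(v+a',v+a')\le\sum_i\int g(\partial_iv,\partial_iv)$.

Take $g=e^{-|z|^2/2}\Cov$ on $\mR^\Sigma$ modulo constants. Then $g^{-1}\partial_ig\,f=-z_if+\tilde e_i\tilde f$, and
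\[
-\partial_l(g^{-1}\partial_ig)f={\bf 1}_{i=l}\,f+\Cov(e_i,e_l)f+\Cov(f,e_l)e_i .
\]
The hypothesis therefore asks that
\[
\sum_{i,l}\Big(\Cov(e_i,e_l)\Cov(f_i,f_l)+\Cov(f_i,e_l)\Cov(e_i,f_l)\Big)\ge0 .
\]
With $P(x,x')=\sum_i\tilde e_i(x)\tilde f_i(x')$, the left side equals $\frac12\langle(P(x,x')+P(x',x))^2\rangle$. Thus (\ref{eq:second}) is nonpositive.
\end{proof}

\step{Regular sets:} For $\omega\in\{1/2,1/3,\dots\}$, the \emph{thickening} $\tilde S$ is formed as follows. Replace each $w_j$ by the unit vector
\[
\big(\sqrt{1-\omega}\,w_j,\ \sqrt{\omega/p}\,w_1,\dots,\sqrt{\omega/p}\,w_p\big),
\]
and take $\lceil e^{\omega m}\rceil$ mutually orthogonal copies of the result. Given a finite list of blocks $j(i)$ and positive integers $M_i$, a \emph{selector} is the random function
\begin{equation}\label{eq:selector}
\sum_i\log\sum_{\iota\le M_i}\exp\big(\sqrt{\xi_i}\,g_{i\iota}\cdot w_{j(i)}+\sqrt{\lambda_i}\,g'_{i\iota}\big),
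\end{equation}
with independent standard Gaussian vectors $g_{i\iota}$ and scalars $g'_{i\iota}$. On $\tilde S$, let $H$ be the sum of $\lfloor m/L\rfloor$ independent selectors and of an independent ${\cal N}(0,\lambda m)$ energy for each copy. Write
\[
\Phi_S(\bt)=F_H(b),\qquad\bt=(b_{jl}^2,\ \xi_i,\ \lambda_i,\ \lambda).
\]
If the indices $\iota$ are regarded as additional spins, this is a Gaussian model with covariance linear in $\bt$. It is nondecreasing and $1$-Lipschitz in each coordinate of $\bt$, and convex in the vector of their square roots.

A sequence of sets $S$ is \emph{regular} if, for each fixed choice of $\omega$, $k$, $L$ and the list $(j(i),M_i)$, the function $\Phi_S$ is locally uniformly within $o(1)$ of a concave function.

\begin{lemma}(Existence of regular subsets)\label{lem:regular}
For any probability measures $\pi$ on the sets $S$, there is a regular sequence of subsets $S'\subset S$ with $\pi(S')\ge1/N$.
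\end{lemma}

\begin{proof}
Let $S'$ be a subset of the support of $\pi$, and put $\pi'=\pi(\cdot\,|S')$. Let $\Phi_{S'}(\bt;a)$ include the weights $e^{ma_w}$, and define
\[
\underline\Phi(\bt)=\inf_a\Big\{\Phi_{S'}(\bt;a)-\textstyle\sum_w\pi'_wa_w\Big\}\le\Phi_{S'}(\bt).
\]
We first check that $\underline\Phi$ is concave. Replace the cascade by weights on $\{1,\dots,n\}^{k-1}$ proportional to $\exp\big(\sqrt{2\log n}\sum_{l\ge1}(k/l)g_{\alpha|l}\big)$, with standard normal $g_{\alpha|l}$. As $n\to\infty$, these generalized random energy model weights converge to the cascade \cite{BK}. The free energies converge as well, since they are continuous in the overlap law. So do the infima, since the functions of $a$ are uniformly Lipschitz and at least $\max a$. For finite $n$, apply Lemma \ref{lem:concave} with the product of $\pi'$ and the uniform measure on copies, indices $\iota$, and leaves. Symmetries of the covariance act transitively on these extra coordinates. By convexity in $a$, it is enough to use potentials that depend only on $w$. This proves concavity.

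Now fix $\epsilon>0$, finitely many of the discrete choices, and finitely many test points $\bt$. At these points $0\le\Phi\le B'$, where $B'$ does not depend on $m$ or $S'$. Start from the support of $\pi$. Whenever a subset of relative measure at least $\epsilon$ lowers $\Phi$ by $\epsilon$ at a test point, pass to that subset. The function $\Phi$ is monotone in the set, so the process stops after a bounded number of steps. The final set $S'$ has measure bounded below.

Given $a$, choose $a_*$ with $\pi'(a>a_*)\le\epsilon\le\pi'(a\ge a_*)$. At a test point, $\Phi_{S'}(\bt;a)\ge a_*+\Phi_{S'}(\bt)-\epsilon$ and $\Phi_{S'}(\bt;a)\ge\max a$. Also $\sum\pi'_wa_w\le(1-\epsilon)a_*+\epsilon\max a$. Hence
\[
\underline\Phi(\bt)\ge(1-\epsilon)(\Phi_{S'}(\bt)-\epsilon).
\]
Both $\Phi_{S'}$ and $\underline\Phi$ are uniformly Lipschitz in $\bt$. To finish, let the tests become dense and let $\epsilon\downarrow0$, sufficiently slowly.
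\end{proof}

The next lemma passes from Gaussian models to arbitrary patterns.

\begin{lemma}(Strong duality on regular sets)\label{lem:lower}
Let $u$ be smooth with bounded first and second derivatives. Let $H$ consist of $m$ patterns of type $u$ on a regular sequence $S$. For every $\delta>0$,
\[
F_H(0)\ge\inf_{\zeta\in\cZ}\big\{m^{-1}\cE^+_S(\zeta,\delta)+\Pi_u(\zeta)\big\}-o(1).
\]
Suppose instead that $S=S_0^p$, with $S_0$ a regular sequence of one-block sets, and that $u$ is invariant under permutations of the blocks. Then the bound holds with the infimum restricted to $\zeta_1=\dots=\zeta_p$.
\end{lemma}

\begin{proof}
\step{(i) Preparation:} Fix $\omega\le\delta/4$ and $\kappa\in(0,1)$. Mixing the blocks changes overlaps by at most $2\omega$. By Gaussian interpolation it changes $F_H(0)$ by $O(\omega)$. By (\ref{eq:union}), taking copies changes it by $O(\sqrt\omega)$. Keeping one copy and dropping the fields on the added coordinates, which is allowed by Jensen's inequality, gives
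\begin{equation}\label{eq:thick}
\cE^+_{\tilde S}(\zeta,\omega)\ge\cE^+_S(\zeta,4\omega)\ge\cE_S^+(\zeta,\delta).
\end{equation}
We work on $\tilde S$ from now on. Passing to a subsequence, assume that all the functions $\Phi_S$ and $m^{-1}\cE^+_{\tilde S}(\cdot,1/n)$ converge locally uniformly. Put
\[
\cS(\zeta)=\sup_n\lim_mm^{-1}\cE^+_{\tilde S}(\zeta,1/n),\qquad Q(\zeta)=\cS(\zeta)+\frac\kappa4\big(p+\|\zeta\|^2\big).
\]
By Lemma \ref{lem:lift}(c) and (e), $\cS$ is nonnegative, convex, lower semicontinuous, and finite at $\zeta=1$. We use the fields $b^\circ_{jl}=\sqrt{\kappa/k}$. They account for the second term of $Q$, because
\[
\frac12\sum_{j,l}(b^\circ_{jl})^2\sigma_{\zeta_j}(l/k)=\frac\kappa4\big(p+\|\zeta\|^2\big)+O(1/k).
\]
Below, $o_k$ denotes a quantity with $\lim_k\limsup_m|o_k|=0$.

Let $\Xi$ be the set of $p$-tuples of nondecreasing $\Lambda$-Lipschitz maps $[0,1]\to[0,\Lip(u)^2]$. The constant $\Lambda=\Lambda(u,\omega)$ is specified in (iv). For $\varrho\in\Xi$, let $\zeta^\varrho$ minimize $Q(\zeta)+\frac12(\varrho,\zeta)$ over $\cZ$. By strong convexity, $\zeta^\varrho$ is unique and continuous in $\varrho$.

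\step{(ii) A selector with prescribed slope:} Fix $\varrho\in\Xi$ and write $\zeta^*=\zeta^\varrho$. Index the terms of (\ref{eq:selector}) by $i=(j,\rho)$, with $\rho\in\{0,1/k,\dots,1\}$. With the convention $\varrho_j(-1/k)=0$, set
\[
a_i=\varrho_j(\rho)-\varrho_j(\rho-1/k),\quad x_i=\zeta_j^*(\rho),\quad\xi_i=La_i,\quad\lambda_i=0,\quad M_i=\big\lfloor e^{La_i\rho x_i^2/2}\big\rfloor .
\]
This selector is a pattern; call its type $f$. Note that $\Lip(f)^2\le Lp\,\Lip(u)^2$. The mean of the maximum of $M$ standard normals is asymptotic to $\sqrt{2\log M}$. So we can choose $L=L(k)$ with
\begin{equation}\label{eq:L}
\frac1L\sum_i\mE\log\sum_{\iota\le M_i}e^{\sqrt{La_i\rho}\,g'_{i\iota}}\ge\sum_ia_i\rho x_i-\frac1k .
\end{equation}
Define the affine function
\[
\cL(\zeta)=\sum_ia_i\Big(\rho x_i+\frac12\int_\rho^1\zeta_j\Big).
\]
It satisfies $\cL(\zeta)-\cL(\zeta^*)=\frac12(\varrho,\zeta-\zeta^*)+O(1/k)$. We claim that
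\begin{equation}\label{eq:tangent}
\frac{\Pi_f(\zeta)}L\le\cL(\zeta)+\frac12\sum_{i:\,\rho>0}a_i\int_0^1\Big(|\zeta_j(r)-\zeta_j^*(r)|-\frac{x_i}2|r-\rho|\Big)_+dr .
\end{equation}

Indeed, $\Pi_f$ is additive over $i$. Put $G(r)=x_i\sqrt{\rho/r}$. If $G\not\equiv0$, let $r_0=\sup\{r\le1:\zeta_j(r)<G(r)\}$. Apply Lemma \ref{lem:lift}(e) to $M_i$ orthonormal vectors, with $x=G(r_0)\le1$. It bounds the contribution of $i$, divided by $La_i$, by
\[
\frac{\rho x_i^2}{2x}+\frac12\sigma_{\zeta_j}(x)=r_0x+\frac12\int_{r_0}^1\zeta_j=\frac12\int_0^1\max(G,\zeta_j).
\]
If $G\equiv0$, then $M_i=1$ and the last expression is exact. Since $\rho x_i=\frac12\int_0^\rho G$, that expression exceeds the corresponding term of $\cL$ by
\[
\frac12\int_0^\rho(\zeta_j-G)_++\frac12\int_\rho^1(G-\zeta_j)_+ .
\]
This vanishes for $\rho=0$. For $r<\rho$ we have $G(r)\ge\zeta_j^*(r)+x_i(\rho-r)/2$. For $r>\rho$ we have $G(r)\le\zeta_j^*(r)-x_i(r-\rho)/2$. This proves (\ref{eq:tangent}). In particular, $\Pi_f(\zeta^*)\le L\cL(\zeta^*)$.

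\step{(iii) Solving the selector model:} Let $H_0$ consist of $n=\lfloor m/L\rfloor$ patterns of type $f$. We show that
\begin{equation}\label{eq:start}
F_{H_0}(b^\circ)=Q(\zeta^*)+\cL(\zeta^*)+o_k .
\end{equation}
We also show that $\zeta^*$ is \emph{admissible}, in the following sense. For a constant $c=c(u,\omega)>0$ and all $j$,
\begin{equation}\label{eq:adm}
\zeta_j\ge c,\qquad\mbox{and}\qquad q_j-\frac\omega p\sum_{j'}q_{j'}\ \mbox{ is nondecreasing with values in }[0,1-\omega].
\end{equation}

Let $\bt$ be the parameters of this model with $k^{-2}$ added to each coordinate. This changes the free energy by $O(1/k)$. By regularity, the limit $\Phi$ of $\Phi_S$ is concave. It is also convex in the square roots of its arguments. So it is differentiable at $\bt$, and the gradients of the perturbed free energies converge to $\nabla\Phi(\bt)$. For every $\bt'$,
\begin{equation}\label{eq:conc}
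\Phi(\bt)\ge\Phi(\bt')+\nabla\Phi(\bt)\cdot(\bt-\bt').
\end{equation}
Take a further subsequence with typical $y$. Let $\zeta$ be the limiting overlap distribution. Let $\pi_i$ be the limiting probability that two replicas choose different $\iota$ in term $i$ of a given selector. Integration by parts gives
\[
\frac{\partial\Phi}{\partial(b_{jl}^2)}=\frac{\sigma_{\zeta_j}(l/k)}2,\qquad
\frac{\partial\Phi}{\partial\lambda_i}=\frac{\pi_i}{2L},\qquad
\frac{\partial\Phi}{\partial\xi_i}\ge\frac1{2L}\Big(\rho\pi_i+\int_\rho^1\zeta_j\Big),\qquad
\frac{\partial\Phi}{\partial\lambda}\le\frac{\zeta_j(0)}2 .
\]
The third relation uses $R_j{\bf 1}_{\iota=\iota'}\le\rho{\bf 1}_{\iota=\iota'}+(R_j-\rho)_+$. The fourth holds because different copies are orthogonal.

First we check that $\zeta$ is admissible. The kernel $R_j-\frac\omega p\sum_{j'}R_{j'}$ on $\tilde S$ is nonnegative definite and bounded by $1-\omega$. So Lemma \ref{lem:cavity} gives the second part of (\ref{eq:adm}). For large $k$, the total variance of the model is at most $Vm$, where $V=p(1+\Lip(u)^2)+1$. Let $\Phi^1$ be a subsequential limit of the free energy of one copy. By (\ref{eq:union}), $\Phi(\bt)\le\Phi^1+\omega+\sqrt{2\omega V}$. Form $\bt'$ by raising $\lambda$ to $\lambda'=(2\sqrt V+1)^2$. Keeping only the copy of highest energy gives $\Phi(\bt')\ge\Phi^1+\sqrt{2\omega\lambda'}$. Now (\ref{eq:conc}) gives $\zeta_j(0)\ge c\triangleq2\sqrt{2\omega V}/\lambda'$.

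Next take $\bt'$ with arbitrary $b$, with $\xi_i=0=\lambda$, and with $\lambda_i=La_i\rho$. At $\bt'$ the selectors decouple from the weights, and (\ref{eq:L}) bounds their contribution. In (\ref{eq:conc}) the terms containing $\pi_i$ cancel. Optimize over $b$. By (\ref{eq:affine}) and (\ref{eq:Tbound}), rounding a profile to the levels $l/k$ costs $O_{\delta'}(1/k)$. So for each fixed $\delta'\in\{1,1/2,\dots\}$,
\begin{equation}\label{eq:startlow}
\Phi(\bt)\ge\lim_mm^{-1}\cE^+_{\tilde S}(\zeta,\delta')+\frac\kappa4\big(p+\|\zeta\|^2\big)+\cL(\zeta)-O_{\delta'}(1/k).
\end{equation}
Let $k\to\infty$ along any subsequence on which $\zeta$ converges, and call the limit $\zeta^\infty$. It is admissible. Use (\ref{eq:startlow}) on one side, and Lemma \ref{lem:upper} at $\zeta^*$ with $\delta=1/k$ on the other:
\[
Q(\zeta^\infty)+\tfrac12(\varrho,\zeta^\infty-\zeta^*)\le\liminf_k\big(\Phi(\bt)-\cL(\zeta^*)\big)\le\limsup_k\big(\Phi(\bt)-\cL(\zeta^*)\big)\le Q(\zeta^*).
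\]
The minimizer $\zeta^*$ is unique, so $\zeta^\infty=\zeta^*$ and equality holds throughout. This proves both claims.

\step{(iv) Matching the slope to $u$:} For $\zeta^*\in\cZ$, let ${\rm Tan}(\zeta^*)$ be the set of $\varrho\in\Xi$ such that
\begin{equation}\label{eq:tan}
\Pi_u(\zeta)\ge\Pi_u(\zeta^*)+\tfrac12(\varrho,\zeta-\zeta^*)-C_u\|\zeta-\zeta^*\|^2\qquad\mbox{for all }\zeta\in\cZ,
\end{equation}
where $C_u=\|\nabla^2u\|_\infty\Lip(u)^2/2$. These sets are convex, and their graph is closed.

They are nonempty for admissible $\zeta^*$. First let $\zeta^*$ be a step function. Lemma \ref{lem:lift}(b) supplies a $\varrho$ satisfying (\ref{eq:tan}), and only its Lipschitz constant needs checking. Each operation $\mE^{c_l}$ replaces a Hessian by its tilted mean plus $c_l$ times the tilted covariance of the gradient. Since $c_l\le1$ and the gradient is a bounded martingale, $\|\nabla^2\Psi\|\le\|\nabla^2u\|_\infty+\Lip(u)^2$. Hence $d\,\mE|v_j|^2\le C_u'\sum_{j'}ds_{j'}$, with $C'_u$ depending only on $u$. By (\ref{eq:adm}), the sorted clock satisfies $\sum_{j'}ds_{j'}\le(p/\omega)\,ds_j$. So $\Lambda=C_u'p/\omega$ works. The general case follows by discretizing the quantile functions on a common grid and using the compactness of $\Xi$.

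By (iii), the map $\varrho\mapsto{\rm Tan}(\zeta^\varrho)$ has nonempty values on the compact convex set $\Xi$. The Kakutani--Fan--Glicksberg theorem gives a fixed point. From now on $\varrho$ is this fixed point and $\zeta^*=\zeta^\varrho$.

In (\ref{eq:tangent}), use $x_i\ge c$ and $a_i\le\Lambda/k$ for $\rho>0$. For a given $r$, at most $4k|\zeta_j(r)-\zeta^*_j(r)|/c+1$ values of $\rho$ contribute. Together with (\ref{eq:tan}), this gives
\begin{equation}\label{eq:match}
\Pi_u(\zeta)-\frac{\Pi_f(\zeta)}L\ge\Pi_u(\zeta^*)-\cL(\zeta^*)-C_1\|\zeta-\zeta^*\|^2-O(1/k).
\end{equation}
The constant $C_1=C_u+2\Lambda/c$ does not depend on $k$ or $L$.

\step{(v) A small deficit pins the overlaps:} Let $H_i$ consist of $iL$ patterns of type $u$ and $n-i$ patterns of type $f$. Define
\[
U_i=Q(\zeta^*)+\frac in\Pi_u(\zeta^*)+\Big(1-\frac in\Big)\cL(\zeta^*),\qquad\epsilon_i=U_i-\mE_yF^y_{H_i}(b^\circ).
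\]
For $i<n$, let $H'$ be $H_i$ with one selector removed. Let $\zeta$ be the overlap distribution of the perturbed system $H'$ at $b^\circ$. We claim that, uniformly in $i$,
\begin{equation}\label{eq:stab}
\frac\kappa4\,\mE_y\|\zeta-\zeta^*\|^2\le\epsilon_i+o_k .
\end{equation}

Parametrize profiles of length $\kappa m$ by $x=s/(\kappa m)\in[0,1]$. The profile of $b^\circ$ is then $x$ rounded down to the levels $l/k$. Let $b$ be any other field with these lengths, and let $\eta$ be its profile. Lemma \ref{lem:upper} gives
\[
F^y_{H'}(b)\le U_i+\frac\kappa2\sum_j\int_0^1\big(\sigma_{\zeta_j^*}(\eta_j(x))-\sigma_{\zeta_j^*}(x)\big)dx+o_k .
\]
The logarithm of the partition function is convex in the fields. Apply Lemma \ref{lem:lift}(b) to it with $\Lambda_0=0$, and average over $H'$. The perturbation fields count as extra blocks whose profiles are unchanged. We obtain
\[
F^y_{H'}(b)\ge F^y_{H'}(b^\circ)+\frac\kappa2\sum_j\int_0^1r_j(x)(\eta_j(x)-x)\,dx-O(1/k).
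\]
Here $r_j$ is nondecreasing and lies between $\bar q_{j,l-1}$ and $\bar q_{jl}$ on level $l$, with $\bar q_{j,-1}=0$. Let $\hat\zeta_j(r)=|\{x:r_j(x)\le r\}|$. By (\ref{eq:cavity}), $\mE_y\|\hat\zeta-\zeta\|=o_k$.

Choose $\eta_j(x)=\zeta_j^*(r_j(x))$, rounded down to the levels. Since $\sigma_{\zeta^*_j}(\zeta^*_j(r))=r\zeta_j^*(r)+\int_r^1\zeta_j^*$, the two bounds give
\[
\frac\kappa2\sum_j\int_0^1\Big[\int_0^{r_j(x)}(\zeta_j^*(r)-x)_+\,dr+\int_{r_j(x)}^1(x-\zeta_j^*(r))_+\,dr\Big]dx\le\epsilon_i+o_k .
\]
Integrating first over $x$ shows that the left side equals $\frac\kappa4\|\hat\zeta-\zeta^*\|^2$. This proves (\ref{eq:stab}).

\step{(vi) Exchanging selectors for true patterns:} We get $H_i$ from $H'$ by adding one selector. We get $H_{i+1}$ from $H'$ by adding $L$ patterns of type $u$. Regard these as a single pattern, whose lifted expectation is $L\Pi_u$. By (\ref{eq:cavity}), (\ref{eq:match}) and (\ref{eq:stab}),
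\[
\epsilon_{i+1}-\epsilon_i\le\frac1n\Big(\frac{4C_1}\kappa\,\epsilon_i+o_k\Big).
\]
By (\ref{eq:start}), $\epsilon_0=o_k$. Gronwall's inequality gives $\epsilon_n\le o_k$. Removing the fields $b^\circ$ costs at most $p\kappa/2$, and $H_n$ differs from $H$ by fewer than $L$ patterns. Letting $k\to\infty$, we find on $\tilde S$ that
\[
\liminf_mF_H(0)\ge\cS(\zeta^*)+\Pi_u(\zeta^*)-p\kappa/2 .
\]
Use (i), including (\ref{eq:thick}), and let $\kappa,\omega\downarrow0$. This proves the first assertion.

\step{(vii) The symmetric case:} For $S=S_0^p$, repeat the proof on $(\tilde S_0)^p$. The selector model is then a sum of $p$ one-block models, each with its own $\lambda$. So its limit is concave, and the proof of $\zeta_j\ge c$ applies block by block. Restrict $\Xi$ to tuples with equal components. By uniqueness, $\zeta^\varrho$ has equal components, and the second part of (\ref{eq:adm}) holds for it automatically. The slope constructed in (iv) has equal components because $u$ is symmetric. The other steps are unchanged.
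\end{proof}

\subsection{From duality to capacity}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Both sides are $m$-Lipschitz in $u$ for the uniform norm. So we may assume that $u$ is as in Lemma \ref{lem:lower}. Fix a small $\tau>0$ and put $\beta=\tau^{-2}$ and $\epsilon=\beta^{-2}$. Let $S_\epsilon\subset S$ be an $\epsilon$-net for the norm $\max_j|w_j|$, with $\log|S_\epsilon|\le pN\log(3/\epsilon)$. Write $o_\tau(N)$ for errors whose ratio to $N$ vanishes as $N\to\infty$ and then $\tau\to0$. The data matrices have expected norm $O(\sqrt N)$, so
\begin{equation}\label{eq:net}
M_u(S,m)=\frac1\beta\,\mE\log\sum_{w\in S_\epsilon}\exp\Big(\beta\sum_{\mu\le m}u(h^\mu(w))\Big)+o_\tau(N).
\end{equation}
We also use the scalings $\cE_S(\beta\nu)=\cE_S(\nu)/\beta$ and $\Pi_u(\beta\zeta)=\Pi_{\beta u}(\zeta)/\beta$.

\step{(i) Upper bounds:} Given $\nu$, let $\bar\gamma_j$ equal $\gamma_j$ on $[0,1-\tau)$ and $\nu_j([1-\tau,1])/\tau$ on $[1-\tau,1]$. Define $\nu'$ by $\gamma'_j=\min(\bar\gamma_j,\beta)$ and $\chi_j'=\sqrt\tau$. We claim that
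\begin{equation}\label{eq:trunc}
\Pi_u(\gamma')\le\Pi_u(\bar\gamma)\le\cP_u(\nu)+O(\sqrt\tau),\qquad\cE_S(\nu')\le\cE_S(\nu)+pN\sqrt\tau .
\end{equation}
The first inequality holds because (\ref{eq:control}) is monotone in the profile. For the second, take a strategy for $\bar\gamma$. Simulate the last $\tau$ units of each clock with independent noise, and let $y_j$ be the displacement that the control produces there. Postpone the true last portions to the end. Run them with the constant control $y_j/\nu_j([1-\tau,1])$, assigning the share of the atom to $u_\chi$. By the Cauchy--Schwarz inequality, the cost does not increase. The terminal point changes only by noise of size $O(\sqrt\tau)$.

For the last inequality, use (\ref{eq:mart}). Let $T$ be the length of the interval on which $\varrho_j>1-\tau$. That interval contributes at most $\sqrt{N\tau T}-\sqrt\tau\,T/2\le N\sqrt\tau/2$. If $\gamma_j'\ne\bar\gamma_j$, then $\nu_j'([\varrho_j,1])\ge1/\tau$ before that interval. This earlier part then contributes at most $\sup_T\{\sqrt{NT}-T/(2\tau)\}=N\tau/2$. Stop clock $j$ on the parts just estimated, and keep $W$. On what remains, $\nu_j'([\varrho_j,1])\ge\nu_j([\varrho_j,1])$. This proves (\ref{eq:trunc}).

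Apply Lemma \ref{lem:upper} to $\beta u$ on $S_\epsilon$, with $b=0$, $\zeta=\gamma'/\beta$, $\delta=\sqrt\tau/\beta$ and $k\ge1/\delta$. With (\ref{eq:net}) and (\ref{eq:trunc}), it gives $M_u(S,m)\le\cE_S(\nu)+m\cP_u(\nu)+o_\tau(N)$, uniformly in $\nu$ and $S$. Hence $M_u\le D_u+o(N)$.

Now let $\pi$ be the law of a maximizer in (\ref{eq:M}). If $\pi(S')\ge1/N$, the suprema over $S$ and $S'$ agree with probability at least $1/N$. Gaussian concentration gives $M_u(S,m)\le M_u(S',m)+O(\sqrt{N\log N})$. Hence $M_u\le D_u^\loc+o(N)$.

\step{(ii) Lower bound:} Let $\pi$ be any probability measure on $S$. Push it to $S_\epsilon$ by a nearest point map. Lemma \ref{lem:regular} gives a regular $S_1\subset S_\epsilon$ whose preimage $S'$ has $\pi(S')\ge1/N$. By (\ref{eq:net}) and Lemma \ref{lem:lower} with $\delta=\beta^{-2}$,
\begin{equation}\label{eq:lownet}
M_u(S,m)\ge\inf_{\gamma\le\beta}\big\{\cE_{S_1}(\gamma,1/\beta)+m\,\Pi_u(\gamma)\big\}-o_\tau(N).
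\end{equation}
Take a martingale in (\ref{eq:mart}) for $S'$. Round its terminal value into the convex hull of $S_1$, moving each block by at most $\epsilon$. This lowers $\varrho_j$ by at most $2\epsilon$. It lowers $\mE\,Z_j(1)\cdot W_j(1)$ by at most $\epsilon\sqrt{NT_j}\le\epsilon(N+T_j)/2$. So, for $\gamma\le\beta$,
\begin{equation}\label{eq:round}
\cE_{S'}(\gamma,\chi+3\epsilon\beta)\le\cE_{S_1}(\gamma,\chi)+p\epsilon N/2 .
\end{equation}
Also $\cP_u(\gamma,4/\beta)\le\Pi_u(\gamma)+2\Lip(u)^2/\beta$. Thus $M_u(S,m)\ge D_u(S',m)-o_\tau(N)$. Since $\pi$ was arbitrary, $M_u\ge D_u^\loc-o(N)$.

\step{(iii) Homogeneous sets:} Let $\pi$ be the invariant measure. A given point is missed by $N^3$ random translates of $S'$ with probability at most $e^{-N^2}$. So some $N^3$ translates cover $S_\epsilon$. The union $S_2$ of the same translates of $S_1$ is a $2\epsilon$-net of $S$. The cascade representation and (\ref{eq:union}) give, for $\eta\le1$,
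\[
\Pi_{\phi_{S_2}}(\eta)\le\Pi_{\phi_{S_1}}(\eta)+3\log N+\big(6\log N\textstyle\sum_jT_j\big)^{1/2}.
\]
Hence $\cE^+_{S_2}(\zeta,2\delta)\le\cE^+_{S_1}(\zeta,\delta)+O_\delta(\log N)$. So (\ref{eq:lownet}) holds with $\cE_{S_2}(\gamma,2/\beta)$. Apply (\ref{eq:round}) to $S$ and $S_2$ with $2\epsilon$. This gives $M_u\ge D_u-o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
The trial parameter $\gamma=0$, $\chi=1$ shows that $\hat C_\epsilon^\loc(S)=O(N)$ for $\epsilon\le1$. If $m>\hat C_\epsilon^\loc(S)$, then $D^\loc_{u_A}(S,m)\le-\epsilon N$. Theorem \ref{thm:dual} and Lemma \ref{lem:hard} then give $C(S)\le\hat C_\epsilon^\loc(S)+\theta N$ with high probability.

For the other direction, take any sequences $\epsilon\to0$, $N\to\infty$ and $S$ with $\hat C_\epsilon^\loc(S)\ge\theta N$. Let $m$ be the largest integer below $\hat C^\loc_\epsilon(S)$. Then $D^\loc_{u_A}(S,m)\ge-\epsilon N$, so $M_{u_A}(S,m)=o(N)$. Lemma \ref{lem:hard} gives $C(S)\ge m-\lceil\theta N/2\rceil$ with high probability. The sequences were arbitrary, so the stated limit follows. For homogeneous sets, use $D$ in place of $D^\loc$.
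\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:share}]
Regard the network as having the weight set $S_0^p$, with $d/p$ rows per block. Lifted expectations are additive over independent blocks, so $\cE_{S_0^p}(\nu,\dots,\nu)=p\,\cE_{S_0}(\nu)$. The value $\cK(\nu,\dots,\nu)$ does not depend on $p$. Choose the net and its regular subset in $S_0$, and take their $p$th powers. Use the symmetric part of Lemma \ref{lem:lower} in the proof of Theorem \ref{thm:dual}. This gives
\[
M_{u_A}(S_0^p,m)=\inf_\nu\{p\,\cE_{S_0}(\nu)-m\,\cK(\nu,\dots,\nu)\}+o(N).
\]
By the proof of Theorem \ref{thm:cap}, $C_p/(pN)$ is approximated, in the sense of that theorem, by
\begin{equation}\label{eq:ceps}
\inf_\nu\frac{\cE_{S_0}(\nu)/N+\epsilon}{\cK(\nu,\dots,\nu)} .
\end{equation}
This does not depend on $p$, which proves the first claim.

For the hypercube, $\psi_{S_0}$ is a sum over coordinates. Rescaling time gives $\cE_{S_0}=N\cE_{\{-1,1\}}$, and the second limit in (\ref{eq:explicit}) follows.

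For the sphere, let $a_N=(\mE|g|)^2/N\to1$, where $g$ is standard normal in $\mR^N$. We claim that
\begin{equation}\label{eq:sphere}
\frac N2\int_0^{a_N}\frac{dr}{\nu([r,1])}\le\cE_{S_0}(\nu)\le\frac N2\int_0^1\frac{dr}{\nu([r,1])}.
\end{equation}
In (\ref{eq:mart}), the Kunita--Watanabe inequality gives $\mE\,Z(1)\cdot W(1)\le\int\sqrt{N\varrho'}\,ds$. Moreover,
\[
\sqrt{N\varrho'}-\frac{\nu([\varrho,1])}2\le\frac{N\varrho'}{2\nu([\varrho,1])}.
\]
This proves the upper bound. For the lower bound, solve $\sqrt{Nr'}=\nu([r,1])$ from $r(0)=0$ until $r(T)=a_N$. Put $X=N^{-1/2}\int\sqrt{r'}\,dZ$ and $W(1)=X/|X|$. The projection of $W(1)$ on the first Wiener chaos is $X$. Hence $\varrho\ge r$ and $\mE\,Z(1)\cdot W(1)=\int\sqrt{Nr'}\,ds$, which gives the lower bound.

Let $c_*$ be the first infimum in (\ref{eq:explicit}). The upper bound in (\ref{eq:sphere}) bounds (\ref{eq:ceps}) by a quantity that decreases to $c_*$ as $\epsilon\downarrow0$. Conversely, adding $\chi'$ to the atom of $\nu$ lowers $\cK$ by at most $\chi'/2$. So the lower bound in (\ref{eq:sphere}) gives, for all $\nu$,
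\[
\frac{\cE_{S_0}(\nu)}N\ge c_*\Big(\cK(\nu,\dots,\nu)-\frac{\chi'}2\Big)-\frac{1-a_N}{2\chi'} .
\]
Take $\chi'=\sqrt{1-a_N}$. For each fixed $\epsilon$, the value (\ref{eq:ceps}) is then at least $c_*$ for large $N$. This proves the first limit in (\ref{eq:explicit}).
\end{proof}

\section{Conclusion}

We determined the capacity of a treelike committee machine of fixed odd width under any restriction on its weights. Once it is lifted and localized, the random dual is exact. All it needs to know about the permitted weights is how linear Gaussian processes behave on them. For homogeneous filter sets the capacity is proportional to the number of independent filters, however many neurons share each of them.

The results have three limitations. We obtain no rate for the $o(N)$ errors. We have not evaluated the infima in (\ref{eq:explicit}) numerically. Finally, we do not treat overlapping receptive fields. There the overlaps are matrices, and one would need a substitute for the selectors of Lemma \ref{lem:lower}, whose slopes separate over the blocks.

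\begin{thebibliography}{99}\small

\bibitem{AC} A.~Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. {\em Comm. Math. Phys.}, 335, 2015.

\bibitem{BHS} E.~Barkai, D.~Hansel, and H.~Sompolinsky. Broken symmetries in multilayered perceptrons. {\em Phys. Rev. A}, 45:4146, 1992.

\bibitem{BM} J.~Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350, 2026.

\bibitem{BK} A.~Bovier and I.~Kurkova. Derrida's generalised random energy models 1: models with finitely many hierarchies. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 40, 2004.

\bibitem{CCM} F.~Camilli, P.~Contucci, and E.~Mingione. The replica-symmetric formula for the Shcherbina--Tirozzi model. arXiv:2612.04291, 2026.

\bibitem{CHI} H.-B. Chen, F.-H. Ho, and V.~Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744, 2026.

\bibitem{CIM2} H.-B. Chen, V.~Issa, and J.-C. Mourrat. The convex structure of the Parisi formula for multi-species spin glasses. arXiv:2508.06397, 2025.

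\bibitem{CIM} H.-B. Chen, V.~Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

\bibitem{CE} D.~Cordero-Erausquin. On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities. {\em Adv. Math.}, 351, 2019. arXiv:1801.04862.

\bibitem{Cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\em IEEE Trans. Electronic Computers}, EC-14:326--334, 1965.

\bibitem{DS} J.~Ding and N.~Sun. Capacity lower bound for the Ising perceptron. {\em STOC}, 2019.

\bibitem{EKTVZ} A.~Engel, H.~M. K\"ohler, F.~Tschepke, H.~Vollmayr, and A.~Zippelius. Storage capacity and learning algorithms for two-layer neural networks. {\em Phys. Rev. A}, 45:7590, 1992.

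\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mR^n$. {\em Lecture Notes in Math.}, 1317, 1988.

\bibitem{Huang} B.~Huang. Capacity threshold for the Ising perceptron. {\em FOCS}, 2024.

\bibitem{MD} G.~J. Mitchison and R.~M. Durbin. Bounds on the learning capacity of some multi-layer networks. {\em Biological Cybernetics}, 60, 1989.

\bibitem{Mou} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. {\em Probab. Math. Phys.}, 2, 2021.

\bibitem{Mou2} J.-C. Mourrat. Un-inverting the Parisi formula. Preprint, 2023.

\bibitem{NS} S.~Nakajima and N.~Sun. Sharp threshold sequence and universality for Ising perceptron models. {\em SODA}, 2023.

\bibitem{OAI} OpenAI. The free energy of the Ising random perceptron; The free energy of the spherical random perceptron. Preprints, github.com/openai/math, September 2026.

\bibitem{PanBook} D.~Panchenko. {\em The Sherrington--Kirkpatrick Model}. Springer, 2013.

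\bibitem{Pan} D.~Panchenko. The free energy in a multi-species Sherrington--Kirkpatrick model. {\em Ann. Probab.}, 43:3494--3513, 2015.

\bibitem{Shmalo} Y.~Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010, 2026.

\bibitem{Sto} M.~Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer -- RDT based upper bounds. arXiv:2312.08244, 2023.

\bibitem{StoFull} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070, 2023.

\bibitem{StoLift} M.~Stojnic. Lifted RDT based capacity analysis of the 1-hidden layer treelike sign perceptrons neural networks. arXiv:2312.08257, 2023.

\bibitem{Tal} M.~Talagrand. The Parisi formula. {\em Ann. of Math.}, 163:221--263, 2006.

\bibitem{TalBook} M.~Talagrand. {\em Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.

\bibitem{Xu} C.~Xu. Sharp threshold for the Ising perceptron model. {\em Ann. Probab.}, 49, 2021.

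\end{thebibliography}

\end{document}
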